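# A QP-free method with superlinear convergence for inequality constrained problems without second derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A QP-free infeasible method is proposed for inequality constrained problems whose data have locally Lipschitz gradients. Each trial step combines the current iterate with its nearest earlier neighbor, measured by position and normalized residuals. Suppose the iterates accumulate at a Karush–Kuhn–Tucker (KKT) pair where the gradient of the Lagrangian is directionally differentiable and where an error bound and an injectivity condition hold. A unique multiplier and the strong second-order condition suffice for the last two. Then the whole sequence converges Q-superlinearly, eventually with one gradient evaluation and one linear system per iteration. Second derivatives, semismoothness, strict complementarity and the Dennis–Moré condition are not needed.

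For almost every linear perturbation of the objective and shift of the constraints, these hypotheses hold at all KKT pairs. On such problems, if its iterates have an accumulation point, a randomized variant almost surely reaches accuracy $\varepsilon$ in at most $(C+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluations, for any prescribed $C>2$. Examples in one variable show that no method achieves a constant below 2, and that directional differentiability cannot be dropped.

**MSC:** 90C30; 90C33; 90C53

**Keywords:** Nonlinear constrained optimization; QP-free method; Secant method; Superlinear convergence; Lipschitz gradients

## 1 Introduction

We study the minimization of a function under inequality constraints when all gradients are locally Lipschitz and no other derivatives are available. The KKT conditions of this problem can be written as a nonsmooth equation $\Phi=0$. QP-free methods solve them through linear systems instead of quadratic programs [2, 3].

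Shang, Jin and Pu [1] proposed an infeasible filter method of this kind. Their main theorem gives superlinear convergence to a KKT point. It assumes bounded multipliers, step sizes bounded away from zero, linearly independent active gradients and strict complementarity. It also assumes uniformly positive definite and bounded quasi-Newton matrices that satisfy the Dennis–Moré condition [4]. Although their problem has only Lipschitz gradients, this last condition involves the Hessian of the Lagrangian, and it is assumed rather than derived.

Other work relaxes these hypotheses in three ways.

* With second derivatives, degenerate solutions can be handled under error bounds [5–7].
* Semismooth gradients suffice if generalized Hessians can be computed [8, 9]. Without semismoothness, Newton's method can fail even at a point of differentiability [10].
* Secant updates avoid second derivatives. Their superlinear convergence theory needs a Fréchet derivative at the solution together with further regularity of the smooth part of the equation; see [11, 12] and, for nonsmooth equations, [13, 14].

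The closest result that we know without differentiability at the solution is due to Potra, Qi and Sun [15]. It covers semismooth equations in one variable, and systems with a known composite structure.

Our main result, Theorem 2, gives Q-superlinear convergence in any dimension, with one gradient evaluation per iteration, under directional differentiability at the limit point alone. It concerns a new algorithm. It places two regularity conditions on the solution where [1] places conditions on the matrices and step sizes, and it does not need strict complementarity. The step is a secant extrapolation of the type introduced by Anderson [16]. The new ingredient is the choice of the second point: compactness ensures that some earlier iterate lies almost on the same ray from the solution as the current one.

Theorem 3 shows that the hypotheses hold for almost every perturbation of every problem with Lipschitz gradients. This parallels the genericity theorem of Spingarn and Rockafellar [17] for smooth data. Theorems 4 and 5 determine the best constant in the asymptotic evaluation count that can be guaranteed for almost every perturbation. It corresponds to an error of about $k^{-k/2}$ after $k$ evaluations. Rates of this form are known for quasi-Newton methods under Lipschitz-type conditions on the Hessian [18]. We know of no earlier result of this kind under Lipschitz gradients alone.

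Section 2 states the algorithms and Sect. 3 proves their convergence. Section 4 gives the worst-case examples, and Sect. 5 concludes.

## 2 Preliminaries and algorithm

The problem is
$$\min f(x)\quad\text{s.t.}\quad G(x)=(g_1(x),\dots,g_m(x))^T\le 0,\quad x\in\mathbb R^n. \tag{1}$$
Its Lagrangian is $L(x,\mu)=f(x)+\mu^TG(x)$. We write $z=(x,\mu)\in\mathbb R^N$ with $N=n+m$. The matrix $\nabla G$ has columns $\nabla g_i$, an index set as a subscript selects columns or components, and $G_+=\max\{G,0\}$. One *evaluation* computes $f,G,\nabla f,\nabla G$ at one point.

### 2.1 Preliminaries

The Fischer–Burmeister function $\psi(a,b)=\sqrt{a^2+b^2}-a-b$ satisfies [19]
$$(2-\sqrt2)\,|\min\{a,b\}|\le|\psi(a,b)|\le(2+\sqrt2)\,|\min\{a,b\}|. \tag{2}$$
Hence the KKT pairs of (1) are the zeros of
$$\Phi(z)=\big(\nabla_xL(x,\mu),\ \psi(-g_1(x),\mu_1),\dots,\psi(-g_m(x),\mu_m)\big).$$

Let $\sigma(t)=t/(1+|t|)$, applied componentwise. For a point with $r=\|\Phi(z)\|>0$, define the *signature*
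$$u(z)=\big(\Phi(z)/r,\ \sigma(G(x)/r),\ \sigma(\mu/r)\big).$$
All signatures lie in a fixed bounded set. We abbreviate $\Phi^k=\Phi(z^k)$, $r_k=\|\Phi^k\|$ and $u^k=u(z^k)$.

### 2.2 Algorithm

The acceptance test below is a residual test like the one in [1]. The restoration phase is the classical quadratic penalty method [20].

**Algorithm 1**

**Step 0. Initialization.** Choose $z^0$, $\theta\in(0,1)$ and $\Lambda>0$. Set $k=0$.

**Step 1. Trial point.** If $r_k=0$, stop. If $k=0$, put $\bar z=z^0$ and $\bar\Phi=\Phi^0$. Otherwise choose $j<k$ minimizing $\|(z^k,u^k)-(z^j,u^j)\|$, and put
$$\bar z=\frac{r_jz^k-r_kz^j}{r_j-r_k},\qquad \bar\Phi=\frac{r_j\Phi^k-r_k\Phi^j}{r_j-r_k}. \tag{3}$$
Choose a nonsingular matrix $V^k$ and solve $V^kp=-\bar\Phi$. If necessary, shorten $p$ so that $\|p\|\le\Lambda\|\bar\Phi\|$. Put $\hat z^k=\bar z+p$.

**Step 2. Acceptance.** If $\|\Phi(\hat z^k)\|\le\theta r_k$, put $z^{k+1}=\hat z^k$ and go to Step 4.

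**Step 3. Restoration.** Start with $x=x^k$ and $\rho=1$.

1. Apply steepest descent with Armijo backtracking to $P_\rho=f+\frac\rho2\|G_+\|^2$ until $\|\nabla P_\rho(x)\|\le\theta r_k/2$.
2. If $\|G_+(x)\|\le\theta r_k/4$, put $z^{k+1}=(x,\rho G_+(x))$. Otherwise double $\rho$ and return to 1.

**Step 4. Update.** Increase $k$ by one and go to Step 1.

**Remark 1** A natural choice of $V^k$ is the block matrix in [1, (3)], built from a BFGS update. The analysis uses nothing about $V^k$ except its nonsingularity.

The second algorithm is used only for the sharp rate. It reuses a difference Jacobian for several steps, as in Shamanskii's method [21], and it randomizes every point at which it samples $\Phi$.

**Algorithm 2** Fix an integer $q\ge1$ and $\gamma\in(0,1/2)$. Put $\kappa=1/(4\sqrt N)$ and $\alpha_k=(k+1)^{-\gamma}$. Replace Step 1 by the following.

**Step 1′.** If $r_k=0$, stop. Draw $\zeta^0,\dots,\zeta^{N+q}$ independently and uniformly from the unit ball of $\mathbb R^N$. With the coordinate vectors $e_i$, put
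$$y^0=z^k+\kappa r_k\zeta^0,\qquad y^i=z^k+r_ke_i+\kappa r_k\zeta^i\quad(1\le i\le N).$$
Define $V^k$ by $V^k(y^i-y^0)=\Phi(y^i)-\Phi(y^0)$ for $1\le i\le N$. If $V^k$ is singular, go to Step 3. Otherwise put $\hat y^0=y^0$ and
$$\hat y^i=\hat y^{i-1}-(V^k)^{-1}\Phi(\hat y^{i-1})+r_k\alpha_k^i\zeta^{N+i}\quad(1\le i\le q). \tag{4}$$
Let $\hat z^k$ be a point among $\hat y^1,\dots,\hat y^q$ with the smallest $\|\Phi\|$.

The matrix $Y$ with columns $y^i-y^0$ satisfies $\|Y/r_k-I\|\le2\kappa\sqrt N=1/2$. So $V^k$ is well defined, and
$$\|Y^{-1}\|\le 2/r_k. \tag{5}$$
Steps 1′ and 2 together use at most $N+q+1$ evaluations.

### 2.3 Implementation

Assumption A1 holds throughout. Assumption A2 is used only in Lemma 1 and Theorem 1.

**A1.** The functions $f$ and $g_i$ have locally Lipschitz gradients.

**A2.** The points $x^k$ and the points generated in Step 3 lie in a bounded set.

**Lemma 1** *A restoration phase that terminates gives $r_{k+1}\le\theta r_k$. Under A2, a phase that does not terminate doubles $\rho$ infinitely often. Every accumulation point of the points at which $\rho$ is doubled is then an infeasible stationary point of $\|G_+\|^2$.*

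*Proof* Let $\mu=\rho G_+(x)$, so that $\nabla_xL(x,\mu)=\nabla P_\rho(x)$. We have $\psi(-g_i,\mu_i)=0$ if $g_i\le0$, and $0\le\psi(-g_i,\mu_i)\le2g_i$ otherwise. Hence
$$\|\Phi(x,\mu)\|\le\|\nabla P_\rho(x)\|+2\|G_+(x)\|,$$
which proves the first claim.

Accumulation points of steepest descent with Armijo backtracking on a $C^1$ function are stationary. So under A2 each descent loop is finite. When $\rho$ is doubled,
$$\|G_+\|>\theta r_k/4,\qquad \|\rho^{-1}\nabla f+\nabla G\,G_+\|\le\theta r_k/(2\rho).$$
Letting $\rho\to\infty$ proves the last claim. □

Thus $r_{k+1}\le\theta r_k$ in both algorithms. In particular, the denominators in (3) are positive.

**Lemma 2** *Let $\{\omega^k\}$ be a sequence in a Euclidean space that is bounded on an infinite index set $\mathcal K$. Then $\min_{j<k}\|\omega^k-\omega^j\|\to0$ as $k\to\infty$ in $\mathcal K$.*

*Proof* Otherwise there is $\delta>0$ such that infinitely many $k\in\mathcal K$ have distance at least $\delta$ from all earlier terms. These terms form an infinite bounded set with pairwise distances at least $\delta$, which is impossible. □

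## 3 Convergence

We begin with global convergence. MFCQ denotes the Mangasarian–Fromovitz constraint qualification.

**Theorem 1** *Assume A1 and A2. For either algorithm, one of the following occurs.*

1. *It stops at a KKT pair.*
2. *A restoration phase does not terminate and accumulates at an infeasible stationary point of $\|G_+\|^2$.*
3. *It generates an infinite sequence with $r_k\le\theta^kr_0$. Every accumulation point of $\{z^k\}$ is a KKT pair. Every accumulation point $x^*$ of $\{x^k\}$ is feasible, and if MFCQ holds at $x^*$, then $\{z^k\}$ has an accumulation point $(x^*,\mu^*)$.*

*Proof* By Lemma 1 and the continuity of $\Phi$, only the last sentence needs proof. Let $x^k\to x^*$ along a subsequence. By (2), $\min\{-g_i(x^k),\mu_i^k\}\to0$. Hence $x^*$ is feasible, $\liminf\mu_i^k\ge0$, and $\mu_i^k\to0$ along the subsequence for inactive $i$.

If the multipliers were unbounded on this subsequence, then $\mu^k/\|\mu^k\|$ would have a nonzero accumulation point $\lambda\ge0$, supported on the active set, with $\nabla G(x^*)\lambda=0$. This contradicts MFCQ. □

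We turn to the rate. Fix a KKT pair $z^*=(x^*,\mu^*)$. Put $I=\{i:g_i(x^*)=0\}$, $I_+=\{i:\mu_i^*>0\}$ and $I_0=I\setminus I_+$. A star on a gradient means its value at $x^*$.

**A3.** The map $x\mapsto\nabla_xL(x,\mu^*)$ is directionally differentiable at $x^*$. Its derivative in the direction $d$ is denoted by $D(d)$.

**A4.** There is $c>0$ such that $\|z-z^*\|\le c\|\Phi(z)\|$ for all $z$ near $z^*$.

**A5.** The map $(d,\lambda_{I_+})\mapsto\big(D(d)+\nabla G^*_{I_+}\lambda_{I_+},\ (\nabla G_I^*)^Td\big)$ is injective.

By A1 and A3, the map $D$ is Lipschitz and positively homogeneous. In finite dimensions, the difference quotients of a Lipschitz map converge uniformly over unit directions whenever they converge pointwise. So for $v=(d,\lambda)\to0$,
$$\nabla_xL(z^*+v)=D(d)+\nabla G^*\lambda+o(\|v\|). \tag{6}$$
It follows that $\Phi(z^*+v)=\Phi'(v)+o(\|v\|)$. The first block of $\Phi'(v)$ is $D(d)+\nabla G^*\lambda$, and its other components are
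$$(\nabla g_i^*)^Td\ \ (i\in I_+),\qquad \psi\big(-(\nabla g_i^*)^Td,\lambda_i\big)\ \ (i\in I_0),\qquad-\lambda_i\ \ (i\notin I).$$
By compactness of the unit sphere, A4 holds exactly when $\Phi'(v)\ne0$ for all $v\ne0$. For smooth data this is the semistability condition of Bonnans [5].

**Lemma 3** *Assume A3.*

*(i) If $D$ is linear, then A4 implies A5.*

*(ii) Suppose that $\mu^*$ is the only multiplier at $x^*$, and that*

* *$d^TD(d)>0$ for every $d\neq0$ with $(\nabla G^*_{I_+})^Td=0$ and $(\nabla G^*_{I_0})^Td\le0$;*
* *$(d-d')^T(D(d)-D(d'))>0$ whenever $d\ne d'$ and $(\nabla G_I^*)^T(d-d')=0$.*

*Then A4 and A5 hold.*

*Proof* (i) The map in A5 is linear. An element of its kernel, extended by $\lambda_i=0$ for $i\notin I_+$, satisfies $\Phi'(v)=0$. Hence it is zero.

(ii) Let $\Phi'(d,\lambda)=0$. Then $d$ satisfies the constraints in the first condition, and $\lambda^T(\nabla G^*)^Td=0$. Multiplying the first block by $d^T$ gives $d^TD(d)=0$, so $d=0$. Now $\nabla G^*\lambda=0$, $\lambda_{I_0}\ge0$, and $\lambda_i=0$ for $i\notin I$. Hence $\mu^*+t\lambda$ is a multiplier for small $t>0$, and so $\lambda=0$. This proves A4.

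Suppose two points have the same image in A5. Multiplying the difference of the first blocks by $(d-d')^T$ gives $d=d'$. Uniqueness of the multiplier then gives $\lambda_{I_+}=\lambda'_{I_+}$. □

Both inequalities in (ii) follow from the strong second-order condition, that is, from strict monotonicity of $D$ along the null space of $(\nabla G^*_{I_+})^T$.

For an example, take $f'(x)=2x+|x|/2+x^2\sin(1/x)$ and $g_1(x)=-x$. Then A3–A5 hold at $z^*=(0,0)$. Yet $f'$ is neither differentiable nor semismooth at $0$, and strict complementarity fails.

Below, $M$ is a Lipschitz constant of $\Phi$ near $z^*$.

**Lemma 4** *Let $z^*$ be an accumulation point of $\{z^k\}$ that satisfies A4. Suppose that for every $\eta>0$ there are $\delta>0$ and $k_0$ such that the trial point exists and satisfies*
$$\|\hat z^k-z^*\|\le\eta\|z^k-z^*\|\quad\text{whenever } k\ge k_0,\ \|z^k-z^*\|\le\delta. \tag{7}$$
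*Then $z^k\to z^*$ Q-superlinearly, and Step 3 is entered only finitely often.*

*Proof* Take $\eta\le\min\{1/2,\theta/(Mc)\}$ and $\delta$ small. For $k$ as in (7), we have $\|\Phi(\hat z^k)\|\le M\eta c\,r_k\le\theta r_k$. So the trial point is accepted, and the distance to $z^*$ is at least halved. Such an index $k$ exists because $z^*$ is an accumulation point. By induction, all later trial points are accepted and $z^k\to z^*$. Since $\eta$ in (7) is arbitrary, the convergence is Q-superlinear. □

The next lemma shows that the signature asymptotically determines the normalized error $w(z)=(z-z^*)/\|\Phi(z)\|$.

**Lemma 5** *Assume A3–A5. For every $\eta>0$ there is $\delta>0$ such that*
$$0<\|z-z^*\|\le\delta,\quad 0<\|z'-z^*\|\le\delta,\quad\|u(z)-u(z')\|\le\delta$$
*imply $\|w(z)-w(z')\|\le\eta$.*

*Proof* Otherwise there are sequences $z_l,z_l'\to z^*$ with $u(z_l)-u(z_l')\to0$ and $\|w(z_l)-w(z'_l)\|>\eta$. By A4, $w$ is bounded near $z^*$. So we may assume that $w(z_l)\to(d,\lambda)$ and $w(z'_l)\to(d',\lambda')\ne(d,\lambda)$.

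Put $r=\|\Phi(z_l)\|$. By (6) and the homogeneity and continuity of $D$,
$$\frac{\nabla_xL(z_l)}{r}\to D(d)+\nabla G^*\lambda,\qquad \frac{g_i(x_l)}{r}\to(\nabla g_i^*)^Td\ \ (i\in I),\qquad\frac{\mu_{l,i}}{r}\to\lambda_i\ \ (i\notin I_+).$$
The analogous limits hold for $z'_l$. Since $\sigma$ is continuous and injective, and the signatures have the same limits in these components,
$$D(d)+\nabla G^*\lambda=D(d')+\nabla G^*\lambda',\qquad(\nabla G_I^*)^T(d-d')=0,\qquad\lambda_i=\lambda_i'\ \ (i\notin I_+).$$
Now A5 gives $(d,\lambda)=(d',\lambda')$, a contradiction. □

**Theorem 2** *Assume A1. Let Algorithm 1 generate an infinite sequence with an accumulation point $z^*$. Then $z^*$ is a KKT pair. If A3–A5 hold at $z^*$, then the whole sequence converges to $z^*$ and*
$$\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|}\to0.$$
*All but finitely many iterations use one evaluation and solve one linear system.*

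*Proof* Since $r_k\to0$, we have $\Phi(z^*)=0$. It remains to verify (7).

Fix $\eta>0$. Take $\delta\le\eta$ as in Lemma 5, small enough that $M$ is a Lipschitz constant of $\Phi$ on the ball of radius $\delta$ about $z^*$. Consider the indices $k$ with $\|z^k-z^*\|\le\delta/2$. The vectors $(z^k,u^k)$ are bounded on this index set. By Lemma 2, for all large such $k$, the index $j$ chosen in Step 1 satisfies
$$\|(z^k,u^k)-(z^j,u^j)\|\le\delta/2.$$
Lemma 5 then gives $\|w(z^k)-w(z^j)\|\le\eta$.

Put $\tau=r_jr_k/(r_j-r_k)$. Since $r_k\le\theta r_j$, we have $\tau\le r_k/(1-\theta)$. By (3),
$$\bar z-z^*=\tau\big(w(z^k)-w(z^j)\big),\qquad\bar\Phi=\tau\big(\Phi^k/r_k-\Phi^j/r_j\big).$$
In particular $\|\bar\Phi\|\le\tau\|u^k-u^j\|\le\tau\eta$. Therefore
$$\|\hat z^k-z^*\|\le(1+\Lambda)\tau\eta\le\frac{(1+\Lambda)M}{1-\theta}\,\eta\,\|z^k-z^*\|.$$
As $\eta$ is arbitrary, (7) holds, and Lemma 4 completes the proof. □

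We next show that A3–A5 are typical under A1 alone. Let $T:\mathbb R^p\to\mathbb R^p$ be locally Lipschitz. Call $y$ a *good point* of $T$ if $T$ has a nonsingular Fréchet derivative at $y$ and there are matrices $A_0,A_1,\dots$ such that
$$\sum_{j\ge0}\beta_j^2<\infty,\qquad\beta_j^2=2^{j(p+2)}\int_{\|v\|\le2^{-j}}\|T(y+v)-T(y)-A_jv\|^2\,dv. \tag{8}$$
That (8) holds almost everywhere is a form of Dorronsoro's theorem [22]. We include its short Fourier proof.

**Lemma 6** *The image under $T$ of the set of points that are not good has measure zero.*

*Proof* We use three facts from [23]: $T$ is differentiable almost everywhere; $T$ maps null sets to null sets; and, by the area formula, the points with a singular derivative have a null image. So it suffices to prove (8) for almost every $y$. After multiplication by a cutoff function, we may assume that $T$ has compact support.

Put $t=2^{-j}$. Let $A_j(y)$ be the convolution of $T'$ with the Gaussian kernel whose Fourier multiplier is $e^{-t^2\|\xi\|^2}$. Plancherel's theorem gives
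$$\int\beta_j(y)^2\,dy=t^{-2}\int_{\|h\|\le1}\int\big|e^{ith^T\xi}-1-ith^T\xi\,e^{-t^2\|\xi\|^2}\big|^2\,\|\widehat T(\xi)\|^2\,d\xi\,dh.$$
The modulus inside the integral is at most $3\min\{t^2\|\xi\|^2,1\}$. Moreover,
$$\sum_j4^j\min\{16^{-j}\|\xi\|^4,1\}\le C\|\xi\|^2.$$
Hence $\int\sum_j\beta_j(y)^2\,dy\le C\int\|T'\|^2<\infty$. □

**Theorem 3** *Assume A1. For almost every $(a,b)\in\mathbb R^n\times\mathbb R^m$, every KKT pair of*
$$\min f(x)-a^Tx\quad\text{s.t.}\quad G(x)\le b \tag{9}$$
*is a good point of the corresponding map $\Phi$ and satisfies A3–A5. For these problems, every infinite sequence generated by Algorithm 1 that has an accumulation point converges Q-superlinearly.*

*Proof* For $I\subseteq\{1,\dots,m\}$, define the locally Lipschitz map
$$T_I(x,\mu_I)=\big(\nabla f(x)+\nabla G_I(x)\mu_I,\ G_I(x)\big).$$
Discard $(a,b)$ if, for some $I$, the vector $(a,b_I)$ is the image of a point that is not good for $T_I$ or has a zero component in $\mu_I$. By Lemma 6, and because hyperplanes have null images, the discarded set is null.

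For a remaining $(a,b)$, let $z^*$ be a KKT pair with active set $I$, and let $J$ be the complement of $I$. Then $T_I(x^*,\mu_I^*)=(a,b_I)$. So $(x^*,\mu_I^*)$ is good for $T_I$, and $\mu_I^*>0$. Expanding $\psi$ and reordering components, we obtain for $v=(d,\lambda)$
$$\Phi(z^*+v)=\begin{pmatrix}T_I(x^*+d,\mu_I^*+\lambda_I)-T_I(x^*,\mu_I^*)+(\nabla G_J^*\lambda_J,\,0)\\-\lambda_J\end{pmatrix}+O(\|v\|^2).$$
Thus $\Phi$ has a nonsingular block triangular derivative at $z^*$. Now use the matrices $A_j$ of $T_I$ in the corresponding block, and integrate over $\lambda_J$. This gives
$$\beta_j(\Phi)^2\le C\big(\beta_j(T_I)^2+4^{-j}\big),$$
so $z^*$ is good for $\Phi$.

Differentiability and nonsingularity give A3, with $D$ linear, and A4. Lemma 3(i) gives A5. The last claim follows from Theorem 2. □

**Theorem 4** *Assume A1 and run Algorithm 2. With probability one the following holds. If the sequence $\{z^k\}$ is infinite and has an accumulation point $z^*$ that is a good point of $\Phi$, then $z^k\to z^*$ Q-superlinearly. Moreover, $r_k\le\varepsilon$ is reached after at most*
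$$\left(\frac{N+q+1}{q\gamma}+o(1)\right)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} \tag{10}$$
*evaluations as $\varepsilon\to0$.*

By Theorem 3, this applies to almost every problem (9). In every dimension, the constant in (10) can be made arbitrarily close to 2 by the choice of $q$ and $\gamma$.

*Proof* Good zeros of $\Phi$ are isolated, so there are at most countably many. It therefore suffices to treat one fixed good zero $z^*$. It satisfies A4. Let $A$ be the derivative of $\Phi$ there, and put $C_1=c+2$. Constants below may depend on the problem, on $z^*$ and on the parameters.

*Convergence.* If $z^k$ is near $z^*$, all $y^i$ lie within $C_1r_k$ of $z^*$. By differentiability and (5), $V^k=A+o(1)$ as $z^k\to z^*$. By (4) and induction on $i$, we have $\|\hat y^i-z^*\|=o(r_k)$ for $1\le i\le q$ as $z^k\to z^*$ and $k\to\infty$. So (7) holds for every realization, and Lemma 4 applies.

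*Few iterations contain a faulty sample.* Fix $\gamma'\in(\gamma,1/2)$ and put $\nu_k=(k+1)^{-\gamma'}$. For $0\le i\le q$, let $j(k,i)$ be the largest integer $j$ with
$$2^{-j}\ge C_1r_k\alpha_k^i.$$
Since $r_k\le\theta^kr_0$, these integers are nonnegative beyond a deterministic index. We ignore the earlier iterations. Since $r_{k+1}\le\theta r_k$, for fixed $i$ each integer equals $j(k,i)$ for a bounded number of indices $k$.

Give the points $y^0,\dots,y^N$ level $0$, and give $\hat y^i$ level $i$. Call a point $y$ of level $i$ *faulty* if, with $j=j(k,i)$,
$$\|y-z^*\|\le2^{-j}\quad\text{and}\quad\|\Phi(y)-A_j(y-z^*)\|>\nu_k2^{-j}.$$
By (8) and Chebyshev's inequality, the set of such points has volume at most $2^{-jN}\beta_j^2/\nu_k^2$. Conditionally on all earlier samples, $y$ is uniform on a ball of radius at least $\kappa2^{-j}/(2C_1)$. So it is faulty with conditional probability at most $C\beta_j^2/\nu_k^2$. Consequently,
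$$\mathbb E\sum_k\nu_k^2\,\mathbf 1\{\text{iteration $k$ has a faulty sample}\}\le C\sum_j\beta_j^2<\infty.$$
Almost surely, only $O(K^{2\gamma'})$ of the first $K$ iterations have a faulty sample.

*The matrices $A_j$ rarely change much.* Comparing the two linear approximations on the ball of radius $2^{-j-1}$ gives $\|A_{j+1}-A_j\|\le C(\beta_j+\beta_{j+1})$. Put
$$\Delta_k=\sum_{j(k,0)\le j<j(k,q)}\|A_{j+1}-A_j\|.$$
For $k\le K$, this sum has $O(\log K)$ terms, and each $j$ occurs in $O(\log K)$ of these sums. The Cauchy–Schwarz inequality gives $\sum_{k\le K}\Delta_k^2=O(\log^2K)$. Hence $\Delta_k>\nu_k$ for only $O(K^{2\gamma'}\log^2K)$ indices $k\le K$.

*The other iterations are fast.* Suppose $z^k\to z^*$. Take a large $k$ with no faulty sample and with $\Delta_k\le\nu_k$. By (5), $\|V^k-A_{j(k,0)}\|\le C\nu_k$. Hence $\|V^k-A_{j(k,i)}\|\le C\nu_k$ for all $i\le q$.

We claim that $\|\hat y^i-z^*\|\le C_1r_k\alpha_k^i$ for $0\le i\le q$. This holds for $i=0$. If it holds for some $i<q$, then, because $\hat y^i$ is not faulty,
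$$\|\hat y^{i+1}-z^*\|\le\|(V^k)^{-1}\|\,\|V^k(\hat y^i-z^*)-\Phi(\hat y^i)\|+r_k\alpha_k^{i+1}\le C\nu_kr_k\alpha_k^i+r_k\alpha_k^{i+1}.$$
Since $\nu_k=o(\alpha_k)$, the right side is at most $2r_k\alpha_k^{i+1}$ for large $k$. This proves the claim.

Thus $r_{k+1}\le MC_1\alpha_k^qr_k$ for all but $o(K)$ indices $k\le K$, and $r_{k+1}\le r_k$ for the others. It follows that
$$\log(1/r_K)\ge(q\gamma-o(1))K\log K.$$
Step 3 is entered finitely often, so the first $K$ iterations use at most $(N+q+1)K+O(1)$ evaluations. This gives (10). □

## 4 Worst-case examples

We test the sharpness of the results on strongly convex problems in one variable. They become instances of (1) when an inactive constraint is added. A *method* chooses each point $x_{k+1}$ as a measurable function of the answers at $x_1,\dots,x_k$ and, if it is randomized, of a random seed.

The first example is a resisting oracle in the manner of Nemirovski and Yudin [24]. It shows that A1 and strong convexity do not suffice for superlinear convergence, so A3 cannot simply be dropped.

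**Proposition 1** *There is $\theta_0>0$ with the following property. For every deterministic method, even one that receives higher derivatives, there is a function $f$ such that all difference quotients of $f'$ lie in $[1/2,3/2]$ and the minimizer $x^*$ satisfies $|x_k-x^*|\ge\theta_0^k$ for all $k\ge1$.*

*Proof* Fix a smooth function $\varphi$ supported in $(-1,1)$, with $\varphi=1$ on $[-1/2,1/2]$ and $\int\varphi=0$. Choose $s\in(0,1/4]$ with $s\|\varphi'\|_\infty\le1/2$. Put $h_k=(s/2)^k$, $t_0=0$ and $F_0(x)=x$.

Suppose that $F_k(x)=x-t_k$ on $[t_k-h_k,t_k+h_k]$. Given $x_{k+1}$, choose $t_{k+1}=t_k\pm sh_k$ at distance at least $sh_k$ from $x_{k+1}$. Put
$$F_{k+1}(x)=F_k(x)-(t_{k+1}-t_k)\,\varphi\big((x-t_k)/h_k\big),$$
and answer the query using the function $\int_{-1}^xF_{k+1}$.

Then $F_{k+1}(x)=x-t_{k+1}$ on the next interval, which lies in the middle half of the current one and excludes $x_{k+1}$. Later modifications are supported in that next interval and have integral zero, so they preserve all answers. The derivatives of the modifications are bounded by $1/2$ and are nonzero on disjoint sets.

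Hence $f'=\lim F_k$ has the required difference quotients. Its zero is $x^*=\lim t_k$, and $|x_{k+1}-x^*|\ge sh_k-h_{k+1}=h_{k+1}$. Take $\theta_0=s/2$. □

The second example shows that no method can achieve a constant below 2 in (10) for almost every perturbation of every problem.

**Theorem 5** *Let $\gamma>1/2$. For every method that uses function values and first derivatives, randomized or not, there is a function $f$ with the following properties. All difference quotients of $f'$ lie in $[2/3,2]$. When the method is applied to $f(x)-ax$, with minimizer $x^*(a)$,*
$$\min_{i\le k}|x_i-x^*(a)|\ge k^{-\gamma k}\quad\text{for infinitely many }k \tag{11}$$
*holds with probability at least $1/2$ over the seed and a uniformly distributed $a\in(0,1)$.*

For $\varepsilon=\frac12k^{-\gamma k}$, (11) means that $(1/\gamma+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluations do not reach accuracy $\varepsilon$.

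*Proof* We construct a random function and then apply Fubini's theorem.

*Construction.* Let $\chi$ be continuous, zero outside $(0,1)$, and linear with slopes $1,-1,-1,1$ on the four quarters of $(0,1)$. Then $\int\chi=0$. For a cell $Q=[l4^{-j},(l+1)4^{-j})\subseteq[0,1)$ of level $j$, put $\chi_Q(y)=4^{-j}\chi(4^jy-l)$.

Choose $\gamma'\in(1/2,\gamma)$ and $c_j=c_0(j+1)^{-\gamma'}$, with $c_0>0$ so small that $\sum c_j^2\le1/32$. Let the $U_Q$ be independent and uniform on $[-1,1]$. Starting from $\Gamma_0(y)=y$, define
$$\Gamma_{j+1}=\Gamma_j+\sum_{Q\text{ of level }j}c_jU_Q\,\mathbf 1\{|\Gamma_j'-1|\le1/4\text{ on }Q\}\,\chi_Q.$$
The slope of $\Gamma_j$ is constant on each cell of level $j$ and lies in $[1/2,3/2]$.

Let $\Gamma=\lim\Gamma_j$ and $h(y)=\int_0^y\Gamma$, and let $f$ be the convex conjugate of $h$. Then
$$f'=\Gamma^{-1},\qquad f(x)=xf'(x)-h(f'(x)),\qquad x^*(a)=\Gamma(a).$$
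Changing $U_Q$ alters $\Gamma$ and $h$ only in the interior of $Q$. It therefore alters $f$ and $f'$ only in the interior of the interval $\Gamma(Q)$, and this interval does not depend on $U_Q$.

*A typical parameter.* Fix the seed and an irrational $a\in(0,1)$. Let $Q_j$ be the cell of level $j$ containing $a$. Write $|\chi_{Q_j}(a)|=4^{-j}e^{-X_j}$, so that $X_j\ge0$.

The function $\log|\chi|$ is integrable on $(0,1)$. Apply the ergodic theorem to the map $y\mapsto4y \bmod 1$. It shows that almost every $a$ has the following property: for each $\eta>0$ there is $R>0$ with
$$\sum_{j\le K}(X_j-R)_+\le\eta K+O(1). \tag{12}$$
Fix such an $a$, and put
$$x^\circ=a+\sum_jc_jU_{Q_j}\chi_{Q_j}(a).$$
Let $\mathcal E$ be the event that all partial sums of $\sum_jc_jU_{Q_j}\chi'_{Q_j}(a)$ lie in $[-1/4,1/4]$. Kolmogorov's inequality gives $\mathbb P(\mathcal E)\ge1/2$. On $\mathcal E$, all indicators for the cells $Q_j$ equal one, so $x^*(a)=x^\circ$.

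*The effect of one query.* Put $y_i=f'(x_i)$. Let $J_k$ be the least $j$ such that $Q_j$ contains none of $y_1,\dots,y_k$, with $J_0=0$.

If $J_k=j$, then changing $U_{Q_j}$ changes none of the first $k$ answers. So the event $\{J_k=j\}$, and on it the point $x_{k+1}$, are determined by the other variables. Given those variables, $x^\circ$ is uniform on an interval of half-length $c_j4^{-j}e^{-X_j}$. Define
$$E_k=\max\Big\{0,\ \log\frac{c_j4^{-j}e^{-X_j}}{|x_{k+1}-x^\circ|}\Big\}\quad\text{if }J_k=j<\infty,$$
and $E_k=0$ if $J_k=\infty$. Then $\mathbb P(E_k>t)\le e^{-t}$ for $t>0$, so $\mathbb EE_k\le1$. By Fatou's lemma, almost surely all $E_k$ are finite and
$$\sum_{i<k}E_i=O(k)\quad\text{along an infinite set of indices }k. \tag{13}$$

*Summation.* We now work on $\mathcal E$. If $J=J_i$ is finite, then
$$\tfrac32|y_{i+1}-a|\ge|x_{i+1}-x^*(a)|\ge c_J4^{-J}e^{-X_J-E_i}. \tag{14}$$
By induction, all $J_i$ are finite. If $J_{i+1}>J_i$, then $y_{i+1}\in Q_{J_{i+1}-1}$, so $|y_{i+1}-a|\le4^{1-J_{i+1}}$. Combining this with (14) gives
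$$(J_{i+1}-J_i)\log4\le\gamma'\log(J_i+1)+X_{J_i}+E_i+O(1).$$
Sum over those $i<k$ at which $J_i$ increases. The corresponding values $J_i$ are distinct. So along the indices in (13), inequality (12) yields
$$(\log4-\eta)J_k\le\gamma'k\log(J_k+1)+O(k).$$
For $\eta<\log 4$ this first gives $J_k\le k^2$ for large $k$, and then $J_k=O(k\log k)$. Substituting again,
$$(\log4-\eta)J_k\le(\gamma'+o(1))k\log k.$$
Finally, (12)–(14) give, along the same indices,
$$-\log\min_{i\le k}|x_i-x^*(a)|\le(\log4+\eta)J_k+O(k).$$
For small $\eta$ and large $k$, the right side is less than $\gamma k\log k$.

Thus, for every seed and almost every $a$, (11) holds with probability at least $1/2$ over the variables $U_Q$. By Fubini's theorem, some realization of these variables gives the required function $f$. □

## 5 Conclusions

We have given a QP-free infeasible method that converges Q-superlinearly from first derivatives alone whenever its iterates accumulate at a KKT pair satisfying A3–A5. These conditions require neither a Hessian nor strict complementarity. They hold at all KKT pairs of almost every perturbation of a problem with Lipschitz gradients. On such problems, and under the same accumulation hypothesis, the randomized variant comes arbitrarily close to the best possible constant in the asymptotic evaluation count.

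The results have limits. Assumption A4 forces the multiplier to be unique, so the theorems do not cover the nonisolated solutions treated with second derivatives in [6, 7]. Algorithm 1 stores all its iterates, and its compactness argument may take effect late in high dimension. The $o(1)$ term in (10) depends on the problem and on the realization. No numerical experiments are reported. The extension to nonunique multipliers remains open.
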